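# Sampling per Component for Rare Event Simulation in Switching Networks: a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The "sampling per mode" algorithm protects the unlikely modes of a switching process by reserving particles for each of them. This is out of reach for K interacting components, which have 2^K modes, and we ask when particles can be reserved per component instead. We consider discrete-time networks of nonnegative components, discrete or continuous, updated one at a time by an elementary transmission of failure or by a random rule from a given library. The library is arbitrary, except that a rule must return zero when all its inputs are zero. We prove a dichotomy. In the first case, the probability of the rare event under two initial disturbances never exceeds 3/2 times the sum of its probabilities under each. One fixed particle algorithm, with no importance function, then estimates any probability p ≥ p₀ to relative error ε after n updates, with O(n²K log(2K) log²(1+1/p₀)/ε²) expected calls to the quantile functions of the rules. In the second case the ratio is unbounded, and approximating p within a constant factor is NP-hard. For a family of continuous-time switching diffusions with linear stress dynamics, piecewise constant coefficients and failure rates proportional to min(x,1)^α, we show that the cost is polynomial for 0 < α ≤ 1 and that the problem is NP-hard for α > 1.

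**Key-words:** rare event simulation, switching diffusion, sampling per mode, interacting particle system, cascading failure, complexity dichotomy.

## 1 Introduction

Splitting methods estimate a small probability by replicating the simulated trajectories that look promising and discarding the others. Their efficiency depends on how "promising" is defined. This is usually done through an importance function, and a good one is closely related to the unknown probability itself [7]. The Feynman-Kac formalism gives variance bounds for a finite number of particles [4], but their constants measure how much the chances of success differ between particles that the algorithm treats alike.

In a switching diffusion these chances may differ enormously from one mode to another. Krystul [12] therefore proposed to resample a fixed number of particles in each mode. Krystul, Le Gland and Lezaud [13] proved a law of large numbers and a central limit theorem for this algorithm. They asked how particles should be allocated, and suggested adding importance sampling of the rare switches. The attraction of the method is that one need not know which modes matter. Its weakness is that each mode needs its own population, whereas K components that can fail give 2^K modes. Large applications have relied on an aggregation of the modes chosen for the model at hand [3]. Marginalizing the mode [9] requires a vector indexed by all the modes.

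Some restriction on the dynamics is unavoidable, since relative approximation of probabilities in a general Bayesian network is NP-hard [5]. Polynomial algorithms are known when the conditional probabilities stay away from 0 and 1 [6], which excludes rare switches. They are also known when the event is the existence of a path, as for nondeterministic automata [2, 15] and two-terminal reliability in acyclic graphs [1, 8]. These results do not cover failure rates that depend on several causes in a general way or through continuous stresses. We are not aware of a result that locates the boundary between the tractable and the intractable dynamics.

In this paper we locate this boundary for networks built from any library of local rules. We make two structural assumptions: the rules leave the rest state fixed, and a failure can be transmitted from one component to another. The answer depends on one number, the *synergy* of the library, which compares the effect of two simultaneous disturbances with the sum of their separate effects. We prove that the synergy is either at most 3/2 or infinite. When it is finite, a version of sampling per mode with overlapping modes, one family for each component, has polynomial cost. Neither the algorithm nor the polynomial depends on the library. When it is infinite, the problem is NP-hard. Within this setting, sampling per component therefore succeeds whenever any polynomial-time method does, unless NP ⊆ BPP.

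Several ingredients come from elsewhere. Sampling a point according to its largest possible share of an unknown sum is the sensitivity sampling of [14]. Inverse-rank weights appear in [10], and individual sampling rates are used for approximate counting in [20]. Reliable gates are built from unreliable ones in [17, 19], and conjunctions are extracted from non-submodular contagion in [18]. The coupling of Lemma 3.9 is an elementary relative of the one in [16]. The new point is that the two sides meet: the inequality which the particle system needs is exactly the one whose failure produces a conjunction.

Section 2 defines the networks and the algorithm. Section 3 proves the dichotomy, makes the criterion explicit for monotone failure rates, and treats the continuous-time model. Section 4 lists what remains open.

## 2 Networks of switching components

### 2.1 Formulation

Each component takes values in a closed set $S\subset[0,\infty)$ that contains 0 and 1. The value 0 means that the component is at rest. The main cases are $S=\{0,1\}$, and $S=[0,\infty)$, where some components are binary modes and others are continuous. Vectors are ordered coordinatewise, and $x\vee y$ is the coordinatewise maximum.

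A *rule* is a Markov kernel $Q$ from $S^r$ to $S$, for some $r\ge1$, such that

$$Q(0,\{0\})=1. \tag{2.1}$$

We assume no monotonicity and no regularity. A rule is simulated through its quantile function

$$Q^{-1}(x,u)=\inf\{y: Q(x,[0,y])\ge u\},\qquad 0<u<1,$$

and one evaluation of this function is a *call*. A *library* $\mathcal L$ is any set of rules.

The following rules are always available in addition to those of the library. For $q\in[0,1]$ and $\ell\in S\setminus\{0\}$, the *transmission* $\mathsf T_{q,\ell}$ from component $j$ to component $i$ replaces $z^i$ by $z^i\vee\ell$ with probability $q\,(z^j\wedge1)$. Otherwise it leaves $z^i$ unchanged.

A *network* over $\mathcal L$ consists of $K$ components, one of which is the *target*, and of a sequence of $n\ge0$ updates. Each update applies a transmission or a rule of $\mathcal L$ to a prescribed list of components, and writes the result in a prescribed component. This defines a nonhomogeneous Markov chain $Z_0,\dots,Z_n$ on $S^K$, with kernels $M_1,\dots,M_n$. Given $Z_0=z_0$, we wish to estimate

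$$p=\mathbb E[g(Z_n)],\qquad g(z)=z^{\rm target}\wedge1 .$$

For a binary target, $p$ is the probability that it has failed at the end. If the target is never repaired, $p$ is a hitting probability. Spontaneous failures are obtained from a source component, which starts at 1 and is never updated.

### 2.2 Committors and synergy

The *committor* of a network is the function $h(z)=\mathbb E[g(Z_n)\mid Z_0=z]$. It takes values in $[0,1]$, and $h(0)=0$ by (2.1). Let $\mathcal H$ be the set of committors of all networks over $\mathcal L$. For a given network, the functions

$$h_k=M_{k+1}\cdots M_n\,g,\qquad 0\le k\le n,$$

all belong to $\mathcal H$.

The *synergy* $R(\mathcal L)$ is the smallest constant $R$ such that

$$h(x\vee y)\le R\,[h(x)+h(y)]\qquad\text{for all } h\in\mathcal H \text{ and all } x,y. \tag{2.2}$$

We set $R(\mathcal L)=\infty$ if there is no such constant.

Two other inequalities will be used. For a finite measure $\nu$ with finite support in $S^K$, let $\xi_\nu$ be the coordinatewise maximum of a Poisson point process of intensity $\nu$, with $\xi_\nu=0$ if there is no point. The first inequality is

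$$\mathbb E[h(\xi_\nu)]\le\nu(h)\qquad\text{for all such }\nu. \tag{2.3}$$

It says that the response to a random cloud of disturbances lies below its linearization at rest, like the Fisher-KPP condition on a reaction term. The second is an approximate monotonicity, with a constant $\kappa\ge1$:

$$h(x)\le\kappa\,h(y)\qquad\text{whenever } x\le y. \tag{2.4}$$

### 2.3 Interacting particle system approximation

#### 2.3.1 Introduction

Sampling per mode gives a particle of weight $w$ an average of $Nw/v$ offspring, where $v$ is the total weight of its mode. We keep this formula but let the modes overlap. A particle at $z$ belongs to the $K$ sets $\{x:x^i\ge z^i\}$, and it is resampled according to the lightest of them. For a binary component, the only nontrivial such set is "component $i$ has failed". The mutation step also favours the upper quantiles of each rule, which is a form of importance switching.

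#### 2.3.2 Detailed description

The algorithm has two parameters, an integer $N\ge1$ and a resolution $p_0\in(0,1]$. Set $L=\log(1+1/p_0)$. The population after $k$ updates is a measure $\gamma_k^N=\sum_a w_a\delta_{z_a}$ with positive weights.

**Initialization.** We set $\gamma_0^N=\delta_{z_0}$.

**Selection.** For each particle $a$ of $\gamma_{k-1}^N$, we compute

$$v_a=1\wedge\min_{1\le i\le K}\gamma_{k-1}^N\big(\{x:x^i\ge z_a^i\}\big).$$

Independently of the others, particle $a$ receives a Poisson number of offspring with mean $Nw_a/(v_a+p_0)$.

**Mutation.** Each offspring independently draws $U$ with density $1/[L(1-u+p_0)]$ on $(0,1)$. It performs update $k$ by evaluating the quantile function at $U$, and receives the weight

$$\frac{v_a+p_0}{N}\,L\,(1-U+p_0).$$

These offspring form $\gamma_k^N$. The estimate is $\hat p=\gamma_n^N(g)$, which is zero in case of extinction. Computing the $v_a$ only requires sorting each coordinate. For every bounded measurable $f$, the construction gives

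$$\mathbb E[\gamma_k^N(f)\mid\mathcal F_{k-1}]=\gamma_{k-1}^N(M_kf), \tag{2.5}$$

where $(\mathcal F_k)$ is the filtration of the algorithm. Hence $\mathbb E[\hat p]=p$ and $\mathbb E[\gamma_k^N(1)]=1$ for every network.

## 3 Non-asymptotic behavior

We first show that a library either satisfies (2.3) and (2.4), or can compute a conjunction with exponentially small error. The first alternative leads to a variance bound and the second to NP-hardness.

### 3.1 A gap theorem

A *gate* is a network with two binary input components, which it never modifies, and a binary target. All components other than the inputs start at 0. We write $\pi_{uv}$ for the probability that the target ends at 1 when the inputs are $(u,v)$, so that $\pi_{00}=0$. The gate is an *$\eta$-conjunction* if

$$\pi_{11}\ge1-\eta,\qquad \pi_{10}\le\eta,\qquad \pi_{01}\le\eta .$$

Copies of a network are always run on fresh components, so they are independent given their inputs. Transmissions provide two constructions.

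*Evaluation.* Let $h\in\mathcal H$, let $z_1,\dots,z_m$ be states of its network, and let $y_1,\dots,y_m$ be binary components. Applying $\mathsf T_{1,z_j^i}$ from $y_j$ to the $i$-th of $K$ fresh components, for all $z_j^i>0$, loads the state $\bigvee_{j:y_j=1}z_j$. We then run the network of $h$ and apply $\mathsf T_{1,1}$ from its target to a fresh component. The result is a Bernoulli variable with mean $h(\bigvee_{j:y_j=1}z_j)$.

*Repetition.* Suppose a gate responds with probability $\pi>0$ to one input, and with probability at most $\pi/C$ to the others. Using $\mathsf T_{1,1}$, take the disjunction of $\lceil\pi^{-1}\log(1/\eta)\rceil$ copies. It responds with probability at least $1-\eta$ to the first input, and at most $(1+\log(1/\eta))/C$ to the others.

**Lemma 3.1** *If some $h\in\mathcal H$ violates (2.3), then a $1/100$-conjunction exists.*

*Proof.* Let $\nu=\sum_{j\le m}\nu_j\delta_{z_j}$ violate (2.3), and set $\Phi(t)=\mathbb E[h(\xi_{t\nu})]$. This function is smooth, with $\Phi(0)=0$ and $\Phi'(0)=\nu(h)$. Hence $r(t)=\Phi(t)/t$ extends continuously to $t=0$, and $r(0)<r(1)$.

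Let $t_*>0$ be the smallest maximizer of $r$ on $[0,1]$. Set $r_*=r(t_*)>0$ and $\varphi=\Phi/r_*$. Since $r<r_*$ on $[0,t_*/2]$, there is $c<1$ such that

$$\varphi(t_*)=t_*,\qquad \varphi(t)\le ct\quad\text{for }0\le t\le t_*/2. \tag{3.1}$$

We now build layers of $W$ cells that iterate $\varphi$. Each cell has its own binary components $y_1,\dots,y_m$, and its output is the evaluation of $h$ at $\bigvee_{j:y_j=1}z_j$. If the $y_j$ are independent with means $1-e^{-t\nu_j}$, this output is Bernoulli with mean $\Phi(t)$.

In the first layer, each $y_j$ receives a transmission of level 1 from each of the inputs $u,v$, with $q=1-e^{-\nu_jt_*/2}$. This corresponds to $t=t_0:=(u+v)t_*/2$. In layer $l+1$, each $y_j$ receives a transmission of level 1 from every output of layer $l$, with $q=1-e^{-\nu_j/(r_*W)}$. If a fraction $s_l$ of these outputs equals 1, this corresponds to $t=t_l:=s_l/r_*$.

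Given layer $l$, the outputs of layer $l+1$ are thus independent with mean $\Phi(t_l)$. By the law of large numbers and induction, $t_l\to\varphi^{\circ l}(t_0)$ in probability as $W\to\infty$, for each fixed $l$.

Take as target one output of layer $D$. Its mean tends to $r_*\varphi^{\circ D}(t_0)$. By (3.1), this limit equals $r_*t_*$ when $u=v=1$, and is at most $c^Dr_*t_*$ when $u+v=1$. Choosing $D$ and then $W$ large makes $\pi_{10}$ and $\pi_{01}$ arbitrarily small compared with $\pi_{11}$. Repetition ends the proof. ∎

**Lemma 3.2** *If some $h\in\mathcal H$ violates (2.4) with $\kappa=1300$, then a $1/100$-conjunction exists.*

*Proof.* Let $x\le y$ with $h(x)>1300\,h(y)$. Evaluate $h$, loading $x$ from the first input and $y$ from the second. This gate has $\pi_{10}=h(x)$ and $\pi_{01}=\pi_{11}=h(y)$.

Let $\eta=1/200$. Since $(1+\log200)/1300<\eta$, repetition gives a gate $I$ with $\pi_{10}\ge1-\eta$ and $\pi_{01},\pi_{11}\le\eta$. Consider the composite gate $I(u,I(u,v))$.

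- On $(1,1)$, the inner gate returns 0 and the outer gate returns 1, except with probability at most $2\eta$.
- On $(1,0)$, the inner gate returns 1 and the outer gate returns 0, except with probability at most $2\eta$.
- On $(0,1)$, the first input of the outer gate is 0, so it returns 1 with probability at most $\eta$. ∎

The next lemma is a version of von Neumann's multiplexing [17]. It uses $\pi_{00}=0$ to remove the error of the last gate.

**Lemma 3.3** *If a $1/100$-conjunction exists, then for each $m\ge1$ there is a $2^{-m}$-conjunction with $O(m^3)$ updates. It consists of copies of the given gate and of transmissions $\mathsf T_{q,1}$ with rational $q$.*

*Proof.* We use $D$ layers of $W$ copies of the gate, and denote by $s_l$ the fraction of outputs equal to 1 in layer $l$. The copies in the first layer read $(u,v)$. Each copy in layer $l+1$ reads two fresh components, each of which receives $\mathsf T_{4/W,1}$ from every output of layer $l$. The target is the disjunction of the last layer.

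Given layer $l$, the fresh inputs are independent with a common mean $a$, where $1-e^{-4s_l}\le a\le4s_l$. The outputs of layer $l+1$ are therefore independent, with a mean $b$ such that

$$0.99\,a^2\le b\le a^2+a/50 .$$

It follows that

$$s_l\ge1/2\ \Longrightarrow\ b\ge0.7,\qquad\qquad s_l\le1/50\ \Longrightarrow\ b\le s_l/2 .$$

By Hoeffding's inequality, a fraction deviates from its conditional mean by more than $1/100$ in a given direction with probability at most $e^{-W/5000}$.

On input $(1,1)$, all the $s_l$ are thus at least $1/2$, except with probability at most $De^{-W/5000}$. On the other inputs they are all at most $1/50$, except with the same probability. Moreover, induction gives in this case

$$\mathbb E\big[Ws_D\,;\ s_1,\dots,s_{D-1}\le1/50\big]\le W2^{-D}.$$

The error probability is therefore at most $De^{-W/5000}+W2^{-D}$. This is at most $2^{-m}$ for $W=10^5m$ and $D=20m$. The number of updates is $O(DW^2)$. ∎

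**Proposition 3.4** *For every library, exactly one of the following holds.*

*(i) $R(\mathcal L)\le3/2$, and every $h\in\mathcal H$ satisfies (2.3) and (2.4) with $\kappa=1300$.*

*(ii) $R(\mathcal L)=\infty$, and a $1/100$-conjunction exists.*

*Proof.* If a $1/100$-conjunction exists, the committors of the gates of Lemma 3.3 show that $R(\mathcal L)=\infty$. Otherwise (2.3) and (2.4) hold, by Lemmas 3.1 and 3.2. For $\nu=t(\delta_x+\delta_y)$, inequality (2.3) reads

$$(1-e^{-t})^2\,h(x\vee y)\le\big(t-e^{-t}+e^{-2t}\big)\,[h(x)+h(y)].$$

Dividing by $t^2$ and letting $t\to0$ gives (2.2) with $R=3/2$. ∎

When the rules are stochastically monotone, the committors are nondecreasing and one may take $\kappa=1$.

### 3.2 Variance and cost

The following lemma shows that a particle can be much more valuable than the whole population only if it lies in a light set of the form $\{x^i\ge z^i\}$.

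**Lemma 3.5** *Let $h$ satisfy (2.3) and (2.4). Let $\mu$ be a finite measure with finite support, and suppose that $\mu(\{x:x^i\ge z^i\})\ge v>0$ for every $i$. Then*

$$v\,h(z)\le2\kappa\log(2K)\,\mu(h). \tag{3.2}$$

*Proof.* Let $t=\log(2K)/v$. For each $i$, the probability that $\xi_{t\mu}^i<z^i$ is at most $e^{-tv}=1/(2K)$. Hence $\xi_{t\mu}\ge z$ with probability at least $1/2$, and

$$\frac{h(z)}{2\kappa}\le\mathbb E[h(\xi_{t\mu})]\le t\,\mu(h). \qquad∎$$

**Proposition 3.6** *For every network, the expected number of calls is at most $nN(1+KL)$. If $h_0,\dots,h_n$ satisfy (2.3) and (2.4), then*

$$\operatorname{Var}(\hat p)\le\Big[\Big(1+\frac AN\Big)^n-1\Big](p+p_0)^2,\qquad A=5\kappa^2L\log(2K). \tag{3.3}$$

*Proof.* Fix $k$ and write $\mu=\gamma_{k-1}^N$. Sorting the particles by decreasing $i$-th coordinate gives

$$\sum_a\frac{w_a}{\mu(\{x^i\ge z_a^i\})+p_0}\le\int_0^{\mu(1)}\frac{ds}{s+p_0}.$$

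The conditional mean number of offspring is therefore at most

$$N\big[\mu(1)+K\log(1+\mu(1)/p_0)\big],$$

where the first term accounts for the particles with $v_a=1$. Since $\mathbb E[\mu(1)]=1$, Jensen's inequality gives the bound on the cost.

By (2.5), $\Gamma_k=\gamma_k^N(h_k)$ is a martingale with $\Gamma_0=p$ and $\Gamma_n=\hat p$. Let $f_a(u)$ be the value of $h_k$ at the state obtained from $z_a$ with the quantile $u$, and set

$$m_a=\int_0^1f_a(u)\,du=h_{k-1}(z_a).$$

The formula for the variance of a compound Poisson sum gives

$$\operatorname{Var}(\Gamma_k\mid\mathcal F_{k-1})=\frac LN\sum_aw_a(v_a+p_0)\int_0^1(1-u+p_0)f_a(u)^2\,du. \tag{3.4}$$

A quantile function is nondecreasing in $u$. By (2.4), we thus have $f_a(u)\le\kappa f_a(u')$ for $u\le u'$, and so $(1-u)f_a(u)\le\kappa m_a$. Since $f_a\le1$, the integral in (3.4) is at most $m_a(\kappa m_a+p_0)$.

Next, Lemma 3.5 applied to $h_{k-1}$, together with $v_a,m_a,p_0\le1$, gives

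$$(v_a+p_0)(\kappa m_a+p_0)\le2\kappa^2\log(2K)\,\Gamma_{k-1}+(\kappa+2)p_0\le5\kappa^2\log(2K)\,(\Gamma_{k-1}+p_0).$$

As $\sum_aw_am_a=\Gamma_{k-1}$, the conditional variance is at most $(A/N)(\Gamma_{k-1}+p_0)^2$. Hence

$$\mathbb E[(\Gamma_k+p_0)^2]\le(1+A/N)\,\mathbb E[(\Gamma_{k-1}+p_0)^2],$$

and (3.3) follows by iteration. ∎

In particular, for $\varepsilon\le1$, the choice $N=\lceil8nA/\varepsilon^2\rceil$ gives

$$\operatorname{Var}(\hat p)\le\varepsilon^2(p+p_0)^2/4. \tag{3.5}$$

### 3.3 The dichotomy

It remains to treat case (ii) of Proposition 3.4. Lemma 3.3 provides a $1/200$-conjunction. Its response is a polynomial in the parameters $q$ of its transmissions, so we can make these rational and still have a $1/100$-conjunction. We fix this gate. It uses finitely many rules and levels.

We reduce from minimum vertex cover, which is NP-hard [11]. Consider a graph with $V$ vertices and at least one edge, and let $c$ be the smallest size of a cover. Set $q=2^{-2V}$ and build the following network.

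1. A source transmits a failure to each of $V$ vertex components through $\mathsf T_{q,1}$.
2. Each edge component receives $\mathsf T_{1,1}$ from its two endpoints.
3. The edge components are combined by a chain of $2^{-m}$-conjunctions from Lemma 3.3, where $m$ is the least integer with $V^22^{-m}\le q^V/2$.

This network is constructed in polynomial time. With exact conjunctions, the target would fail if and only if the failed vertices formed a cover. That event has probability between $q^c$ and $2^Vq^c$. The errors of the gates change this probability by at most $q^V/2$, so

$$q^c/2\le p\le2^{V+1}q^c .$$

For consecutive values of $c$, these intervals are separated by a factor $2^{V-2}$. An approximation of $p$ within any fixed factor therefore determines $c$ when $V$ is large. Note also that $\log(1/p)=O(V^2)$. Together with Propositions 3.4 and 3.6, this proves the main result.

**Theorem 3.7** *Let $\mathcal L$ be any library of rules satisfying (2.1). Then $R(\mathcal L)\le3/2$ or $R(\mathcal L)=\infty$.*

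*(i) Suppose $R(\mathcal L)\le3/2$. For every network over $\mathcal L$, every initial state, every $0<p_0\le p$ and every $\varepsilon\in(0,1]$, the algorithm of Section 2.3, with $N=\lceil8nA/\varepsilon^2\rceil$ and $\kappa=1300$, is unbiased and satisfies $\operatorname{Var}(\hat p)\le\varepsilon^2p^2$. Its expected number of calls is at most*

$$C\,n^2K\log(2K)\,\log^2(1+1/p_0)\,\varepsilon^{-2},$$

*where $C$ is an absolute constant.*

*(ii) Suppose $R(\mathcal L)=\infty$. Then approximating $p$ within any fixed factor is NP-hard. This holds already for networks that use a fixed finite set of rules and levels, whose transmission probabilities are rational, and for which $\log(1/p)$ is polynomial in $n$.*

Assumption (2.1) can be removed for finite libraries of monotone binary rules.

**Corollary 3.8** *Let $S=\{0,1\}$, and let $\mathcal L$ be a finite set of kernels, each of which returns 1 with a probability $f(x)$ that is nondecreasing in $x$. Let $\mathcal L_0$ consist of those with $f(0)=0$, and let $\delta\in(0,1]$ be a lower bound on $f(0)$ for the others. If $R(\mathcal L_0)=\infty$, the conclusion of Theorem 3.7(ii) holds. Otherwise (3.3) holds for all networks over $\mathcal L$, with $A=5\delta^{-1}L\log(2K+2n)$.*

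*Proof.* The first assertion is immediate. For the second, let $h$ be one of the $h_k$, which is nondecreasing. Delete each update that uses a kernel outside $\mathcal L_0$, and from then on let a new component take the place of the one it would have written. This gives a network over $\mathcal L_0$ with at most $K+n$ components. Its committor is $H(z,y)$, where $y$ lists the initial values of the new components.

Let $Y$ have independent Bernoulli($\delta$) coordinates. Monotone coupling gives

$$\mathbb E[H(z,Y)]\le h(z)\le H(z,\mathbf 1).$$

Take $\mu,z,v$ as in Lemma 3.5. We apply that lemma, with $\kappa=1$, to the function $H$, the measure $\mu\otimes\mathrm{Law}(Y)$, the point $(z,\mathbf 1)$ and the lower bound $\delta v$. This gives

$$v\,h(z)\le2\delta^{-1}\log(2K+2n)\,\mu(h).$$

The proof of Proposition 3.6 applies with this inequality in place of (3.2). ∎

### 3.4 Subadditive failure rates

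The synergy involves all networks over a library. We now give a setting in which it can be read off the rates. Say that a nonnegative function $f$ is *subadditive* if $f(0)=0$ and

$$f(z)\le f(x)+f(y)\qquad\text{whenever }z\le x+y. \tag{3.6}$$

Such a function is nondecreasing. It therefore satisfies (2.4) with $\kappa=1$. It also satisfies (2.3), since $f(\xi_\nu)$ is at most the sum of $f$ over the Poisson points.

We consider three kinds of rules.

- The *maximum* returns $x^1\vee x^2$.
- A *linear rule* returns $\sum_jC_jx^j$, where $C$ is a nonnegative random vector. This covers accumulation of stress, multiplicative noise and repair.
- A *failure rule* with measurable probability $f$, where $f(0)=0$, reads $(\theta,x)$. It returns $\theta\vee1$ with probability $f(x)$, and $\theta$ otherwise.

**Lemma 3.9** *If a network uses only transmissions, maxima, linear rules and failure rules with subadditive probabilities, then its committor is subadditive.*

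*Proof.* The function $g$ is subadditive. It thus suffices to couple one update from three states $z\le x+y$ so that this inequality is preserved.

For maxima and linear rules, we use the same randomness in the three copies. For a failure rule or a transmission, the three firing probabilities satisfy (3.6). We make the firing events for $x$ and $y$ as disjoint as possible, and place the firing event for $z$ inside their union. If the copy at $z$ is raised to a level, then one of the other two copies reaches at least that level, and the inequality persists. ∎

For the converse, let $S=[0,\infty)$ and suppose that maxima and linear rules are available. Suppose also that some failure rule satisfies

$$d:=f(a+b)>f(a)+f(b)=:2s .$$

We build a network with binary inputs $y_1,\dots,y_m$. For each ordered pair $j\ne k$, it forms the vector $y_ja+y_kb$ and applies the failure rule to it $W$ times, on fresh components. For each unordered pair it averages the $2W$ results. The target is the largest of these averages.

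Let $H_1$ and $H_2$ be the values of the committor when exactly one, respectively two, of the inputs equal 1. By the law of large numbers, $H_1\to s$ and $H_2\to d$ as $W\to\infty$.

If the synergy were finite, (2.3) would hold for the measure that puts mass $t$ on each of the $m$ states with a single input equal to 1. This would give

$$m\,e^{-(m-1)t}(1-e^{-t})\,H_1+\binom m2e^{-(m-2)t}(1-e^{-t})^2\,H_2\le mt\,H_1 .$$

The terms of order $t$ cancel, and those of order $t^2$ give $(m-1)H_2\le(2m-1)H_1$. Letting $W\to\infty$ and then $m\to\infty$ yields $d\le2s$, a contradiction.

Finally, for a nondecreasing rate $\lambda$, the probability $1-e^{-\rho\lambda}$ is subadditive for all $\rho>0$ if and only if $\lambda(a+b)\le\lambda(a)+\lambda(b)$ for all $a,b$. One direction follows from the concavity of $1-e^{-s}$, and the other from letting $\rho\to0$. We have obtained the following criterion.

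**Theorem 3.10** *Let $S=[0,\infty)$, and let $\Lambda$ be a family of measurable nondecreasing functions $\lambda:S^r\to[0,\infty)$ with $\lambda(0)=0$. Let $\mathcal L$ consist of the maximum, the linear rules, and the failure rules with probabilities $1-e^{-\rho\lambda}$ for $\lambda\in\Lambda$ and $\rho>0$. If*

$$\lambda(a+b)\le\lambda(a)+\lambda(b)\qquad\text{for all }\lambda\in\Lambda\text{ and all }a,b,$$

*then case (i) of Theorem 3.7 holds, and one may take $\kappa=1$. Otherwise case (ii) holds.*

**Remark 3.11** Binary networks of transmissions alone describe two-terminal reliability in acyclic graphs [1, 8], and their committors are submodular. The tractable class is larger. For instance, consider the failure rule with three binary inputs and probabilities $0,\frac12,\frac12,1$ for $0,1,2,3$ failed inputs. It is subadditive but not submodular.

**Remark 3.12** The entrance of a continuous component into a critical region, as in [13], is recorded by the failure rule with probability $1_{\{x\ge c\}}$, where $c>0$. Together with sums, this rule gives an exact conjunction, so that case (ii) applies. A polynomial guarantee for such hard thresholds must therefore use further structure of the model.

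### 3.5 Switching diffusions in continuous time

Fix $\alpha>0$, and consider the switching diffusion on $[0,\infty)^K\times\{0,1\}^K$ given by

$$dX_t^i=\Big(-a_i(t)X_t^i+\sum_jb_{ij}(t)\,\theta_t^j\Big)dt+\sigma_i(t)X_t^i\,dB_t^i, \tag{3.7}$$

where the $B^i$ are independent Brownian motions. The mode $\theta^i$ jumps from 0 to 1 at rate $\rho_i(t)(X_t^i\wedge1)^\alpha$, and from 1 to 0 at rate $\mu_i(t)$. All coefficients are rational, belong to $[0,1]$, and are constant on each interval $[u,u+1)$ with $u$ an integer. They may be arbitrarily small. The initial state is given, the horizon $T$ is an integer, and $p=\mathbb P(\theta_T^1=1)$.

**The case $\alpha\le1$.** We approximate (3.7) by a network, and we must control the error relative to $p$.

The modes can be driven by $2K$ independent Poisson clocks of rate one. A ring of the failure clock of $i$ sets $\theta^i$ to 1 with probability $\rho_i(t)(X^i_t\wedge1)^\alpha$. A ring of its repair clock sets $\theta^i$ to 0 with probability $\mu_i(t)$. Let

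$$G_t^i=\exp\Big(\int_0^t\sigma_i\,dB^i-\int_0^t(a_i+\sigma_i^2/2)\,ds\Big).$$

Let $1/\delta$ be an integer and let $\Delta=\delta/(2K)$. In the *scheme*, clock $c\in\{0,\dots,2K-1\}$ can ring only on the lattice $c\Delta+\delta\mathbb Z$. It does so independently with probability $\delta$ at each lattice point in $[0,T)$. After the possible ring at a time $t\in\Delta\mathbb Z$, each $X^i$ is replaced by

$$\frac{G^i_{t+\Delta}}{G^i_t}\Big(X^i+\Delta\sum_jb_{ij}(t)\theta^j\Big).$$

Since $(x\wedge1)^\alpha$ is subadditive, the scheme is a network covered by Lemma 3.9. It has $2K$ components and $O(K^2T/\delta)$ updates, each with a lognormal or two-point law. Let $\tilde p$ be its failure probability.

Fix a small $\varepsilon$ and $p_0\le p$, and set

$$J=\lceil4eKT+\log_2(1/(\varepsilon p_0))\rceil,\qquad\zeta=\frac{\varepsilon}{J(J+T)} .$$

In both models, the probability of more than $J$ rings is at most $(2eKT/J)^J\le\varepsilon p_0$. Call a Brownian path *regular* if $|\log G_s^i-\log G_{s'}^i|\le\zeta$ for all $i$ whenever $|s-s'|\le3\eta$. For an absolute constant $C$ and $\eta\le\zeta/C$, the reflection principle and a union bound show that a path is irregular with probability at most $CKT\eta^{-1}e^{-\zeta^2/(C\eta)}$.

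We choose $\eta\le\zeta$ so that this probability is at most $\varepsilon p_0$, and then $\delta<\eta/(2J+2)$. Both $1/\eta$ and $1/\delta$ can be taken polynomial in $K$, $T$, $1/\varepsilon$ and $\log(1/p_0)$.

Now fix a regular path and a *pattern*, that is, the ordered list of clocks that ring in each unit interval, with $j\le J$ rings in all. For ring times $t=(t_1,\dots,t_j)$, let $F(t)$ and $\tilde F(t)$ be the conditional failure probabilities in the diffusion and in the scheme. The ring times and the integers cut $[0,T]$ into at most $J+T$ *gaps*. Across a gap $[s,s']$, both models transform $X^i$ by

$$x\longmapsto\frac{G^i_{s'}}{G^i_s}\,x+(s'-s)\Big(\int_0^1\frac{G^i_{s'}}{G^i_{r(y)}}\,dy\Big)\sum_lb_{il}\theta^l, \tag{3.8}$$

where $r(y)=s+y(s'-s)$. In the scheme, $r(y)$ is rounded down to a multiple of $\Delta$.

**Lemma 3.13** *Let $t$ and $t'$ have the same pattern, with $\max_k|t_k-t_k'|\le2\eta$. Suppose each gap of $t'$ is at least $1-\eta$ times the corresponding gap of $t$. Then $\tilde F(t')\ge(1-3\varepsilon)F(t)$ if $t'$ is a lattice vector, and $F(t')\ge(1-3\varepsilon)\tilde F(t)$ if $t$ is a lattice vector.*

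*Proof.* Corresponding time arguments in (3.8) differ by at most $2\eta+\Delta\le3\eta$. Each coefficient for $t'$ is therefore at least $\chi=(1-\eta)e^{-2\zeta}$ times the one for $t$. Let $\beta=\chi^{J+T}$, and use primes for the system driven by $t'$.

As long as $\theta'\ge\theta$, we have $X'\ge\beta X$ at corresponding rings. Since $\alpha\le1$, a failure ring is then accepted in the primed system with at least $\beta$ times its probability in the other.

Introduce Bernoulli($\beta$) variables, one for each ring, independent of each other and of the unprimed system. We couple the systems so that repairs are shared and, as long as $\theta'\ge\theta$, the primed system accepts a failure whenever the other does and the Bernoulli variable equals 1. If all these variables equal 1, then $\theta'\ge\theta$ throughout. This event is independent of the unprimed system and has probability at least $\beta^J\ge1-3\varepsilon$. ∎

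To apply the lemma we spread the rings apart. If $[u,u+1)$ contains $j_u$ rings, let $\Psi$ move the $k$-th of them from $s$ to

$$u+(1-\eta)(s-u)+\frac{k\eta}{j_u+1}.$$

Every $t'$ within $\delta$ of $\Psi(t)$ in each coordinate satisfies the hypotheses of Lemma 3.13. We compare

$$I=\int F(t)\,dt\qquad\text{and}\qquad\tilde I=\delta^j\sum_t\tilde F(t),$$

where the integral and the lattice sum run over the ring times with the given pattern.

First, round each coordinate of $\Psi(t)$ down to its lattice. Each lattice vector has a preimage of volume at most $(\delta/(1-\eta))^j$. Hence

$$\tilde I\ge(1-3\varepsilon)(1-\eta)^JI\ge(1-4\varepsilon)I .$$

Second, the boxes $\Psi(t)+[0,(1-\eta)\delta)^j$ are disjoint for distinct lattice vectors $t$. Integrating $F$ over them gives $I\ge(1-4\varepsilon)\tilde I$.

The pattern contributes $e^{-2KT}I$ to the failure probability of the diffusion, given the Brownian path. It contributes $(1-\delta)^{2KT/\delta-j}\tilde I$ to that of the scheme. The two prefactors have ratio $1+O(\varepsilon)$. Summing over the patterns, integrating over the regular paths and adding the exceptional events, we obtain

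$$|\tilde p-p|=O\big(\varepsilon(p+p_0)\big)=O(\varepsilon p).$$

Proposition 3.6 and (3.5) now apply to the scheme, with $\kappa=1$. Chebyshev's inequality controls the error and Markov's inequality controls the number of calls.

**The case $\alpha>1$.** On $S=\{0,1\}$, consider the rule with $m$ inputs that returns 1 with probability

$$f(x)=1-\exp\big(-(|x|/m)^\alpha\big),$$

where $|x|$ is the number of inputs equal to 1. Let $\nu$ put unit mass on each state with $|x|=1$. Then $\nu(f)\le m^{1-\alpha}\to0$, whereas $\mathbb E[f(\xi_\nu)]\to1-\exp(-(1-1/e)^\alpha)>0$. For some fixed $m$, inequality (2.3) thus fails, and Theorem 3.7(ii) applies to this rule.

The hard networks can be reproduced by (3.7) with $a_i=\sigma_i=\mu_i=0$, by writing each update in a fresh component that starts at zero. During one unit of time, we let its stress accumulate to $X=\sum_jb_j\theta^j$. We then turn the $b_j$ off and the failure rate on, with $\int\rho\,dt=\tau$. The new mode equals 1 with probability $1-\exp(-\tau(X\wedge1)^\alpha)$.

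- Weight $1/m$ for each input and $\tau=1$ give the rule above.
- One input with weight 1 and $\tau$ close to $-\log(1-q)$ give a copy of that input, retained with probability close to $q$.
- Two inputs with weight 1 and a large $\tau$ give their disjunction, with error $e^{-\tau}$.

The last two operations together give a transmission. Each update is thus reproduced with error at most $2^{-l}$, in time $O(l)$ and with coefficients of $O(l)$ bits. Since $\log(1/p)$ is polynomial for the hard networks, a polynomial $l$ changes $p$ by at most a factor 2. This completes the proof of the following result.

**Theorem 3.14** *Consider the switching diffusions (3.7), with coefficients in $[0,1]$ that are constant on unit time intervals.*

*(i) If $0<\alpha\le1$ and $p\ge p_0>0$, sampling per component estimates $p$ within relative error $\varepsilon$, with probability at least $3/4$. The number of calls and of real arithmetic operations is polynomial in $K$, $T$, $1/\varepsilon$ and $\log(1/p_0)$, uniformly in the coefficients.*

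*(ii) For every fixed $\alpha>1$, approximating $p$ within a constant factor is NP-hard, even when $T$ and $\log(1/p)$ are polynomial in $K$.*

## 4 Conclusion

We have determined when the 2^K populations of sampling per mode can be replaced by populations attached to the K components. For networks that allow transmissions and whose rules fix the rest state, this works at polynomial cost as soon as the synergy of the library is finite. For every other library the problem is NP-hard. The synergy cannot take a finite value above 3/2, and there is no intermediate family of libraries that would require a different polynomial algorithm.

Several questions remain. The dichotomy holds for every library, but we have an exact local criterion only in the setting of Theorem 3.10. For example, take binary components that fail at rate $\rho$ when one of two neighbours has failed and at rate $c\rho$ when both have, with all $\rho>0$ allowed. Lemma 3.9 gives case (i) for $1\le c\le2$, and Proposition 3.4 gives case (ii) for $c>3$. We do not know which case holds for $2<c\le3$, nor whether the constant 3/2 is attained.

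The hardness results are worst-case statements and use time-dependent schedules. It would be useful to know whether they persist for time-homogeneous dynamics. Finally, the passage to continuous time has been carried out only for the family (3.7), and a general version would require relative bounds on the discretization error.
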